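\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Nc}{\mathsf{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\range}{range}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\scalar}{\langle}{\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Two Schatten Norms Suffice\\ for Unitarily Universal Nearest Matrices}
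\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonempty closed set $\E$ of real or complex $m\times n$ matrices has the \emph{weak UUM property} if every matrix has a point of $\E$ that is nearest to it in all unitarily invariant norms at once. Noferini and Poloni characterized the affine subspaces with this property, and found that for them it is enough to compare the Frobenius norm with the Schatten $4$-norm. We extend both statements to arbitrary closed sets, and the second one to arbitrary exponents: If $1<p<q<\infty$ and every matrix has a common nearest point for the Schatten $p$- and $q$-norms, then $\E$ has the weak UUM property. The Frobenius and spectral norms also suffice, whereas the Frobenius and nuclear norms do not. Geometrically, the property holds if and only if the proximal normal cones of $\E$ are closed under $G\mapsto GG^*G$ and every matrix with exactly two Frobenius projections is equidistant from them in the Schatten $4$-norm.
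\end{abstract}

\tableofcontents

\section{Introduction}

To pose a matrix nearness problem one needs a matrix $A$, a closed target set $\E$, and a norm. When does the norm not matter? Following \citet{NP}, we say that $\E$ has the \emph{weak UUM} (unitarily-universal minimizer) \emph{property} if, for each $A$, some $X\in\E$ is nearest to $A$ in every unitarily invariant norm. The \emph{strong UUM property} asks in addition that this $X$ be unique; it amounts to the weak property together with convexity \citep[Theorem~2.14]{NP}. Classical examples of sets with the weak property are:
\begin{itemize}
\item The Hermitian matrices, and the unitary matrices \citep{FH};
\item The matrices of rank at most $k$ \citep{Mirsky}.
\end{itemize}

Our starting point is \citet[Theorem~2.20]{NP}, according to which a real affine subspace has the strong UUM property exactly when its normal space $\mathcal U$ satisfies
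\begin{equation}\label{eq:cube}
G\in\mathcal U\ \Rightarrow\ GG^*G\in\mathcal U.
\end{equation}
Noferini and Poloni deduce that, for affine subspaces, one only has to compare the Frobenius norm with the Schatten $4$-norm (their Remark~2.21). They also raise the question of an analogue for manifolds, and show that imposing \eqref{eq:cube} at the nearest point is not enough (their Remark~2.22).

The other related characterizations that we know of rely on linearity, convexity or symmetry. \citet{AF} classify the contractive projections of the Schatten classes. \citet{KS} describe the compact convex subsets of $\R^n$ with the vector analogue of the UUM property in terms of the directions $e_i$ and $e_i\pm e_j$; see also \citet{KSS}. For unitarily invariant sets the question reduces to one about vectors \citep[Theorem~3.10]{NP}, and \citet{Wang} has since obtained reductions to vector problems for other groups and for matrix divergences. \citet{WLL} study structured problems whose minimizers do depend on the norm.

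In this article, $\E$ is only assumed to be nonempty and closed. Our main result, Theorem~\ref{thm:main}, shows that each of the following is equivalent to the weak UUM property:
\begin{itemize}
\item Every matrix has a common nearest point for two given Schatten norms, with exponents $1<p<q<\infty$. Neither has to be the Frobenius norm.
\item Every matrix has a common nearest point for the spectral norm and a given Schatten norm with exponent in $[2,\infty)$, for instance the Frobenius norm.
\item Every proximal normal cone of $\E$ satisfies \eqref{eq:cube}, and every matrix with exactly two Frobenius projections is equidistant from them in the Schatten $4$-norm.
\end{itemize}
The last item reduces to the theorem of Noferini and Poloni for affine subspaces, and supplies the analogue for manifolds (Corollary~\ref{cor:main}). The first item becomes false if $p=1$ is allowed (Example~\ref{ex:nuclear}).

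For a convex set, a subgradient in the normal cone certifies global optimality. Without convexity there is no such certificate, and we study instead the singular values of the optimal perturbation as functions of $A$. The normal cones determine their derivatives, and the second norm prevents them from jumping. This resembles the fact that one entropy condition for Burgers' equation implies all the others \citep{DOW}, although we use no result from that theory.

The article is organized as follows. The rest of this introduction fixes the notation and recalls some standard tools. In Section~\ref{sec:normal} we see what a second norm implies about normal cones. In Section~\ref{sec:sv} we show that a jump across a hypersurface is then the only obstruction to the UUM property. In Section~\ref{sec:main} we exclude such jumps, prove the main theorem and give examples. Section~\ref{sec:conc} lists the cases that remain open.

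\subsection{Singular values and norms}

Let $\M$ be $\R^{m\times n}$ or $\mathbb C^{m\times n}$, seen as a real Euclidean space of dimension $N$ with inner product $\scalar{X,Y}=\Re\operatorname{tr}(X^*Y)$. In the real case, ``unitary'' means orthogonal. We assume $\nu:=\min\{m,n\}\ge2$, since otherwise all unitarily invariant norms are proportional. The nonincreasing vector of singular values is $\sigma(X)\in\R^\nu$, and $\norm{X}_p$ is the \emph{Schatten} $p$-norm. Thus $\norm{X}_\infty$ is the spectral norm, and $|X|:=\norm X_2$ is the Frobenius norm. The exponent conjugate to $p$ is $p'$.

Grouping equal terms in a singular value decomposition (SVD) $\Delta=\sum_i\sigma_iu_iv_i^*$ gives the unique representation
\[
\Delta=\sum_{j=1}^{\ell}s_jE_j,\qquad s_1>\dots>s_\ell>0,\qquad E_j=\sum_{i:\,\sigma_i=s_j}u_iv_i^*.
\]
We put $m_j=\rank E_j$ and call $(m_1,\dots,m_\ell)$ the \emph{type} of $\Delta$. For $1\le i\le\nu$, we set $\bar E_i=E_j/m_j$ if $\sigma_i=s_j$, and $\bar E_i=0$ if $\sigma_i=0$. For an odd function $g$ we write $g(\Delta)=\sum_jg(s_j)E_j$; its singular values are the numbers $|g(\sigma_i)|$. In particular $\Delta^{[r]}:=\sum_js_j^rE_j$, so that $\Delta^{[3]}=\Delta\Delta^*\Delta$.

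We use the following facts; see \citet[Chapter~IV]{Bhatia} and \citet{Lewis}. The unitarily invariant norms are the functions $\Psi\circ\sigma$ with $\Psi$ a symmetric gauge function, and this correspondence respects duality. For $1<p<\infty$, the norm $\norm\cdot_p$ is strictly convex, and $\frac1p\norm\Delta_p^p$ is a strictly convex $C^1$ function with gradient $\Delta^{[p-1]}$. Moreover, the holomorphic functional calculus of $\Delta^*\Delta$ gives:
\begin{enumerate}
\item[(S1)] Near any $\Delta\ne0$, the restrictions of $s_j$ and $E_j$ to the matrices of the same type as $\Delta$ extend to smooth functions, with $\nabla s_j(\Delta)=E_j/m_j$.
\item[(S2)] If $\rank\Delta=k$, then $\sum_{i\le k}\sigma_i^p$ is smooth near $\Delta$, and its gradient at $\Delta$ is $p\Delta^{[p-1]}$.
\end{enumerate}

\subsection{Nearest points and normal vectors}

From now on $\E\subseteq\M$ is nonempty and closed, and $\Pi_p(A)$ is the set of its points nearest to $A$ in $\norm\cdot_p$. The map $\Pi_p$ is locally bounded and has closed graph. We call $(X,\Delta)$ a \emph{$p$-optimal pair} if $X\in\Pi_p(X+\Delta)$. A norm \emph{agrees with $\Pi_p$} if, for all $A$, every point of $\Pi_p(A)$ is also nearest to $A$ in that norm.

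A matrix $G$ is a \emph{regular normal} at $X\in\E$ if $\scalar{G,Y-X}\le o(|Y-X|)$ as $Y\to X$ in $\E$. It belongs to the \emph{proximal normal cone} $\Nc_X$ if, for some $\varepsilon>0$,
\begin{equation}\label{eq:prox}
4\varepsilon\scalar{G,Y-X}\le|Y-X|^2\qquad\text{for all }Y\in\E.
\end{equation}
This inequality says that $(X,2\varepsilon G)$ is $2$-optimal. Up to decreasing $\varepsilon$, it suffices to check it for $Y$ near $X$. If $(X_1,G_1)$ and $(X_2,G_2)$ satisfy \eqref{eq:prox} with the same $\varepsilon$, and $B_i=X_i+\varepsilon G_i$, then adding the two inequalities gives $\scalar{B_1-B_2,X_1-X_2}\ge\frac12|X_1-X_2|^2$. Hence
\begin{equation}\label{eq:param}
X\text{ and }G\text{ are Lipschitz functions of }B=X+\varepsilon G.
\end{equation}
This way of parametrizing normals goes back to \citet{Fed59}.

\begin{lemma}\label{lem:basic}
Let $1<p<\infty$, and let $(X,\Delta)$ be a $p$-optimal pair.
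\begin{enumerate}
\item $\Delta^{[p-1]}$ is a regular normal at $X$.
\item $\Pi_p(X+t\Delta)=\{X\}$ for $0\le t<1$. Consequently, a norm agrees with $\Pi_p$ as soon as each $\Pi_p(A)$ contains one point nearest to $A$ in that norm.
\item If $f_p(A):=\min_{Y\in\E}\norm{A-Y}_p^p$ is differentiable at $A=X+\Delta$, then $\nabla f_p(A)=p\Delta^{[p-1]}$. Consequently, $\Pi_p(A)$ is a singleton for almost every $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is the first order condition at the minimizer $X$. For item 2, if $Y\in\Pi_p(X+t\Delta)$ then
\[
\norm\Delta_p\le\norm{X+\Delta-Y}_p\le(1-t)\norm\Delta_p+\norm{X+t\Delta-Y}_p\le\norm\Delta_p,
\]
and strict convexity forces $Y=X$. The consequence follows by letting $t\to1$. For item 3, the function $\norm{\cdot-X}_p^p-f_p$ has a minimum at $A$. Finally, $f_p$ is locally Lipschitz, hence differentiable almost everywhere, and $\Delta^{[p-1]}$ determines $\Delta$.
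\end{proof}

\subsection{Lipschitz maps}

Sets are not assumed to be measurable, and \emph{null} refers to Lebesgue outer measure. A subset of $\M$ is \emph{negligible} if its Hausdorff measure $\mathcal H^{N-1}$ is zero. Almost every line with a given direction misses such a set.

For a Lipschitz map $f$ on $S\subseteq\R^d$, we denote by $Df$ the derivative of a Lipschitz extension to $\R^d$. Almost every $z\in S$ is a point of differentiability and a density point of $\overline S$. At such a point, every $v\in\R^d$ is a limit of vectors $(z_k-z)/t_k$ with $z_k\in S$ and $t_k\downarrow0$, and then
\begin{equation}\label{eq:rel}
Df(z)v=\lim_{k\to\infty}\frac{f(z_k)-f(z)}{t_k}.
\end{equation}
In particular, identities valid on $S$ can be differentiated almost everywhere on $S$. We also need the area formula and two consequences of it and of the coarea formula \citep[3.2.2, 3.2.3 and 3.2.11]{Fed69}. Let $f:\R^d\to\R^\ell$ be Lipschitz.
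\begin{enumerate}
\item[(G1)] If $\ell=d$ and $K$ is Borel, then $\int_K|\det Df|=\int\#(K\cap f^{-1}(y))\,dy$.
\item[(G2)] If $\ell=d$, then $\R^d$ is the union of a set with null image and of countably many sets on which $f$ is bi-Lipschitz.
\item[(G3)] If $\mathcal C\subseteq\R^\ell$ is null, then so is $\{z: f(z)\in\mathcal C,\ Df(z)\text{ is surjective}\}$.
\end{enumerate}

\section{Normal cones and a second norm}\label{sec:normal}

For $1<p<\infty$, the local condition that we need is the following.
\begin{enumerate}
\item[$(L_p)$] For every $p$-optimal pair $(X,\Delta)$, all the matrices $E_j(\Delta)$ lie in the real linear span of the regular normals at $X$.
\end{enumerate}
To verify it, we give two ways of producing new optimal pairs from a given one. The first rests on the classical link between Minkowski summands and bodies that slide freely inside one another \citep[Section~3.2]{Schneider}.

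\begin{lemma}\label{lem:slide}
Let $1<p<q<\infty$ and $\theta=(q-1)/(p-1)$. If $(X,\Delta)$ is $q$-optimal, then $(X,t\Delta^{[\theta]})$ is $p$-optimal for some $t>0$.
\end{lemma}
\begin{proof}
At a vector $x\in\R^\nu$ without zero entries, the Hessian of the $\ell_a$ norm is the quadratic form
\[
h\mapsto(a-1)\norm x_a^{1-a}\min_{t\in\R}\sum_i|x_i|^{a-2}(h_i-tx_i)^2.
\]
Take $a=q'<b=p'$. If $\norm x_\infty=1$, then $|x_i|^{a-2}\ge|x_i|^{b-2}$, $\norm x_a^{1-a}\ge1/\nu$ and $\norm x_b^{1-b}\le1$. Hence, for $c=(a-1)/(\nu(b-1))<1$, the function $\norm x_a-c\norm x_b$ has a positive semidefinite Hessian off the coordinate hyperplanes. As it is $C^1$ away from the origin, it is convex on generic lines, and so on $\R^\nu$ by continuity. It is therefore a symmetric gauge function, and $\norm\cdot_{q'}-c\norm\cdot_{p'}$ is a norm on $\M$. Reading these norms as support functions, we find that the Schatten unit balls satisfy $\mathbb B_q=c\,\mathbb B_p+\mathbb D$ for a compact convex set $\mathbb D$.

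We may assume $\Delta\neq0$ and, after rescaling $\E$, that $\norm\Delta_q=1$. Write $\Delta=c\Delta_1+\Delta_2$ with $\Delta_1\in\mathbb B_p$ and $\Delta_2\in\mathbb D$. Since $\Delta$ maximizes $\scalar{\Delta^{[q-1]},\cdot}$ over $\mathbb B_q$, the matrix $\Delta_1$ maximizes it over $\mathbb B_p$. Thus $\Delta_1=\Delta^{[\theta]}/\norm{\Delta^{[\theta]}}_p$. If some $Y\in\E$ had $\norm{X+c\Delta_1-Y}_p<c$, then $X+\Delta-Y$ would be interior to $c\,\mathbb B_p+\Delta_2\subseteq\mathbb B_q$, against $q$-optimality.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $1<p<\infty$, and suppose that the spectral norm agrees with $\Pi_p$. If $(X,\Delta)$ is $p$-optimal and $\tau\ge0$, then so is $(X,\Delta_\tau)$, where $\Delta_\tau=\sum_j\min\{s_j,\tau\}E_j$.
\end{lemma}
\begin{proof}
Let $T=\Delta-\Delta_\tau$, take $X'\in\Pi_p(X+\Delta_\tau)$, and put $\Delta'=X+\Delta_\tau-X'$. By assumption, $\norm{\Delta'}_\infty\le\tau$. The vector $\sigma(\Delta'+T)$ is weakly majorized by $\sigma(\Delta')+\sigma(T)$, and $(x+t)^p-x^p$ is nondecreasing in $x\ge0$ for $t\ge0$. Since $\Delta'+T=X+\Delta-X'$, we get
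\[
\norm\Delta_p^p\le\norm{\Delta'+T}_p^p\le\norm{\Delta'}_p^p+\sum_i\bigl((\tau+\sigma_i(T))^p-\tau^p\bigr)=\norm{\Delta'}_p^p+\norm\Delta_p^p-\norm{\Delta_\tau}_p^p.
\]
Hence $\norm{\Delta_\tau}_p\le\norm{\Delta'}_p$.
\end{proof}

\begin{proposition}\label{prop:local}
Let $1<p<\infty$. If $\norm\cdot_q$ agrees with $\Pi_p$ for some $q\in(p,\infty]$, then $(L_p)$ holds. If every cone $\Nc_X$ satisfies \eqref{eq:cube}, then $(L_2)$ holds.
\end{proposition}
\begin{proof}
Whenever $r_k\to\infty$, the span of the matrices $\Delta^{[r_k]}$ contains every $E_j$. Indeed, if $\sum_jc_js_j^{r_k}=0$ for all $k$, then looking at the dominant term gives $c=0$.

Let $(X,\Delta)$ be $p$-optimal. If $q<\infty$, then every $p$-optimal pair is $q$-optimal, so Lemma~\ref{lem:slide} can be iterated. By Lemma~\ref{lem:basic}, all the matrices $\Delta^{[(p-1)\theta^k]}$ are regular normals at $X$. If $q=\infty$, Lemma~\ref{lem:trunc} gives the regular normals $\Delta_\tau^{[p-1]}$ for $\tau=s_1,\dots,s_\ell$. Their span contains each $E_1+\dots+E_j$, hence each $E_j$. For the last statement, all the matrices $\Delta^{[3^k]}$ lie in $\Nc_X$.
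\end{proof}

\section{Singular values of optimal perturbations}\label{sec:sv}

Throughout this section we fix $1<p<\infty$, and ``optimal'' means $p$-optimal. We call an optimal pair $(X,\Delta)$ \emph{proximal} if $\Delta^{[p-1]}\in\Nc_X$. For $p\ge2$ all optimal pairs are proximal, by definition if $p=2$ and by Lemma~\ref{lem:slide} with exponents $2$ and $p$ otherwise. For $p<2$ this is not automatic, and we shall obtain it one rank at a time.

Condition $(L_p)$ means that the motion of $X$ inside $\E$ has no first order effect on the singular values of $\Delta$.

\begin{lemma}\label{lem:deriv}
Assume $(L_p)$. Let $z\mapsto(X(z),\Delta(z))$ be a Lipschitz family of optimal pairs on $S\subseteq\R^d$, with $\Delta$ of constant type, and put $A=X+\Delta$. Then, almost everywhere on $S$,
\[
m_j\,Ds_j\,v=\scalar{E_j,DA\,v}\qquad\text{for all }j\text{ and all }v\in\R^d.
\]
\end{lemma}
\begin{proof}
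By \eqref{eq:rel}, every regular normal $G$ at $X(z)$ satisfies $\scalar{G,DX\,v}\le0$. Replacing $v$ by $-v$ gives equality. Hence $\scalar{E_j,DX\,v}=0$ by $(L_p)$, and it remains to apply (S1) to $\Delta=A-X$.
\end{proof}

\subsection{Ties}

A \emph{tie} is a triple $(A,X^+,X^-)$ with $X^\pm\in\Pi_p(A)$ and $X^+\ne X^-$. For a tie we write
\[
\Delta^\pm=A-X^\pm,\qquad G^\pm=(\Delta^\pm)^{[p-1]},\qquad J_p=G^+-G^-.
\]
The next lemma adapts the usual description of the singularities of a convex function; compare \citet{AAC}.

\begin{lemma}\label{lem:ties}
Every tie $(A,X^+,X^-)$ satisfies $\scalar{J_p,\Delta^+}>0$. As two ties $(A_i,X_i^+,X_i^-)$, $i=1,2$, tend to $(A,X^+,X^-)$, we have
\begin{equation}\label{eq:flat}
\scalar{J_p,A_2-A_1}=o(|A_2-A_1|).
\end{equation}
Moreover, the set $\{A:\#\Pi_p(A)\ge3\}$ is negligible.
\end{lemma}
\begin{proof}
Strict convexity gives $\scalar{G^-,\Delta^+-\Delta^-}<0$. As $\scalar{G^-,\Delta^-}=f_p(A)=\scalar{G^+,\Delta^+}$, the first claim follows. With $H=A_2-A_1$, and for either sign,
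\[
\norm{\Delta_2^\pm}_p^p-\norm{\Delta_2^\pm-H}_p^p\le f_p(A_2)-f_p(A_1)\le\norm{\Delta_1^\pm+H}_p^p-\norm{\Delta_1^\pm}_p^p.
\]
Both bounds are $p\scalar{G^\pm,H}+o(|H|)$, and comparing the two signs gives \eqref{eq:flat}.

Three distinct minimizers give three distinct matrices $G$ on a sphere of the strictly convex norm $\norm\cdot_{p'}$, and these are not collinear. So \eqref{eq:flat} holds with two linearly independent matrices $J_p$. Hence, for all quadruples $(A,X^1,X^2,X^3)$ of this kind near a given one, $A$ lies on a Lipschitz graph of dimension $N-2$. By separability, countably many such neighbourhoods cover all the quadruples.
\end{proof}

We now give a name to the obstruction that will have to be ruled out.

\begin{definition}
A \emph{patch} is a continuous family of ties $(A(z),X^+(z),X^-(z))$, indexed by a set $S\subseteq\R^{N-1}$ that is not null, such that:
\begin{enumerate}
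\item $\Pi_p(A)=\{X^+,X^-\}$ and $\sigma(\Delta^+)\ne\sigma(\Delta^-)$ on $S$, and each of $\Delta^\pm$ has constant type;
\item $A$ is bi-Lipschitz, $X^+$ is Lipschitz and, if $p\ge2$, also $X^-$ is Lipschitz.
\end{enumerate}
\end{definition}

By \eqref{eq:rel} and \eqref{eq:flat}, almost everywhere on a patch the derivative $DA$ is injective and
\begin{equation}\label{eq:range}
\range DA=J_p^\perp.
\end{equation}

\begin{lemma}\label{lem:patch}
Let $\mathcal B$ be the set of matrices $A$ that have a tie with $\sigma(\Delta^+)\ne\sigma(\Delta^-)$ and $(X^+,\Delta^+)$ proximal. If $\mathcal B$ is not negligible, then there is a patch.
\end{lemma}
\begin{proof}
Discard the matrices with three or more minimizers, and choose one such tie for each remaining $A\in\mathcal B$. In any countable cover of this family, some member still has a non-negligible set of matrices $A$. We may therefore assume that the types of $\Delta^\pm$ are constant, and that $\hat G=G^+/|G^+|$ satisfies \eqref{eq:prox} at $X^+$ with a fixed $\varepsilon$. By separability, we may also assume that all the ties lie in a neighbourhood of one of them, as small as required below. Let $J_0$ and $\hat G_0$ be the values of $J_p$ and $\hat G$ at this reference tie. The points $X^+$ and $X^-$ then stay in two disjoint closed balls, so they depend continuously on $A$ because $\Pi_p$ has closed graph.

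Put $B=X^++\varepsilon\hat G$ and $t=|\Delta^+|$. By \eqref{eq:param} and (S1), both $X^+$ and $\hat\Delta=\Delta^+/t$ are Lipschitz functions of $B$. Since $A=X^++t\hat\Delta$, any two ties of the family satisfy
\[
A_2-A_1=(t_2-t_1)\hat\Delta_1+O(|B_2-B_1|).
\]
By Lemma~\ref{lem:ties}, we may assume that $\scalar{J_0,\hat\Delta_1}\ge2c$ and $|\scalar{J_0,A_2-A_1}|\le c|A_2-A_1|$ for a constant $c>0$. Pairing the last display with $J_0$ gives $c|t_2-t_1|=O(|B_2-B_1|)$. Hence $A$ is a Lipschitz function of $B$.

Each $B_i$ is at Frobenius distance $\varepsilon$ from $\E$. Expanding $|B_2-X_1^+|^2\ge\varepsilon^2$ and $|B_1-X_2^+|^2\ge\varepsilon^2$, we obtain
\[
2\varepsilon\scalar{\hat G_1,B_2-B_1}\ge-|B_2-B_1|^2,\qquad2\varepsilon\scalar{\hat G_2,B_2-B_1}\le|B_2-B_1|^2.
\]
So, in a small enough neighbourhood, the orthogonal projection $B\mapsto z'\in\hat G_0^\perp$ is bi-Lipschitz. By \eqref{eq:flat}, the same holds for the projection $A\mapsto z\in J_0^\perp$. Now $z'\mapsto z$ is a Lipschitz map between subsets of $\R^{N-1}$, and its image is not null. By (G2), it is bi-Lipschitz on a subset whose image $S$ is not null. On $S$, the matrices $B$ and $X^+$ are Lipschitz functions of $z$, or equivalently of $A$.

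If $p\ge2$, the pairs $(X^-,\Delta^-)$ are proximal too. We then repeat the argument on this smaller family with the two signs exchanged.
\end{proof}

\subsection{From derivatives to global optimality}

The next lemma shows that a singular value which does not jump is a Lipschitz function of $A$, however irregular the minimizer may be.

\begin{lemma}\label{lem:lip}
Assume $(L_p)$ and let $1\le k\le\nu$. Suppose that all optimal pairs with $\rank\Delta\ge k$ are proximal. Suppose also that, for $A$ outside a negligible set, $\sigma_k(A-X)$ does not depend on $X\in\Pi_p(A)$. Then there is a Lipschitz function $\varsigma_k$ on $\M$ such that $\varsigma_k(X+\Delta)=\sigma_k(\Delta)$ for every optimal pair. Moreover, $\nabla\varsigma_k(A)=\bar E_k(\Delta)$ for almost every $A=X+\Delta$.
\end{lemma}
\begin{proof}
The optimal pairs with $\rank\Delta\ge k$ form a countable union of compact sets, on each of which $\Delta$ has constant type and $\Delta^{[p-1]}$ satisfies \eqref{eq:prox} with a fixed $\varepsilon$. On each of these sets, $(X,\Delta)$ is a Lipschitz function of $B=X+\varepsilon\Delta^{[p-1]}$, by \eqref{eq:param} and (S1). Removing overlaps, we obtain Borel sets $K_1,K_2,\ldots\subseteq\M$ whose disjoint union parametrizes each of these pairs exactly once. With $A=X+\Delta$, Lemma~\ref{lem:deriv} gives
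\begin{equation}\label{eq:dsigma}
D(\sigma_k(\Delta))\,v=\scalar{\bar E_k,DA\,v}\qquad\text{almost everywhere on each }K_i.
\end{equation}

Let $A_1\ne A_2$ have unique minimizers, with perturbations $\Delta_1,\Delta_2$. Put $L=|A_2-A_1|$ and $H=(A_2-A_1)/L$, and let $\pi$ be the orthogonal projection onto $H^\perp$. Consider the cylinder $Q=A_1+O+[0,L]H$, where $O$ is a small closed ball about $0$ in $H^\perp$. Let $\mathcal F$ be the set of values taken by
\[
F=\pi(A)+\sigma_k(\Delta)H
\]
on the optimal pairs with $A\in Q$. Pairs of rank less than $k$ only contribute a subset of $H^\perp$. On $K_i$, equation \eqref{eq:dsigma} gives $|\det DF|=|\scalar{\bar E_k,H}|\,|\det DA|\le|\det DA|$ almost everywhere. Using (G1) twice, and then item 3 of Lemma~\ref{lem:basic},
\[
\vol\mathcal F\le\sum_i\int_{K_i\cap A^{-1}(Q)}|\det DA|\le\int_Q\#\Pi_p(A)\,dA=L\,\mathcal H^{N-1}(O).
\]

On almost every line parallel to $H$, the quantity $\sigma_k(\Delta)$ is a single-valued function of $A$. It is continuous there, because $\Pi_p$ has closed graph. Given $\eta>0$, its values on the two ends of $Q$ are within $\eta$ of $\sigma_k(\Delta_1)$ and $\sigma_k(\Delta_2)$ once $O$ is small enough. The intermediate value theorem gives
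\[
\vol\mathcal F\ge\bigl(|\sigma_k(\Delta_2)-\sigma_k(\Delta_1)|-2\eta\bigr)\,\mathcal H^{N-1}(O).
\]
Hence $|\sigma_k(\Delta_2)-\sigma_k(\Delta_1)|\le|A_2-A_1|$. By item 2 of Lemma~\ref{lem:basic}, this inequality extends to any two optimal pairs. So $\varsigma_k$ is well defined and Lipschitz.

Where $\varsigma_k$ vanishes and is differentiable, its gradient is $0=\bar E_k$. By (G1), almost every $A$ with $\varsigma_k(A)>0$ comes from a density point of some $K_i$ at which \eqref{eq:dsigma} holds and $DA$ is invertible. If $\varsigma_k$ is differentiable at such an $A$, the chain rule gives $\nabla\varsigma_k(A)=\bar E_k$.
\end{proof}

\begin{proposition}\label{prop:global}
If $(L_p)$ holds and there is no patch, then every unitarily invariant norm agrees with $\Pi_p$.
\end{proposition}
\begin{proof}
We begin with a criterion for a norm $\norm\cdot=\Psi\circ\sigma$ to agree with $\Pi_p$. Suppose that $w(X+\Delta)=\norm\Delta$, for optimal pairs, defines a continuous function on $\M$ which is locally Lipschitz off $\E$. Suppose also that, almost everywhere off $\E$,
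\begin{equation}\label{eq:crit}
\nabla w=\sum_i\gamma_i\bar E_i(\Delta)\qquad\text{for some subgradient }\gamma\text{ of }\Psi\text{ at }\sigma(\Delta).
\end{equation}
As in \citet[Lemma~2.18]{NP}, the right hand side is $\sum_i\bar\gamma_iu_iv_i^*$, where $\bar\gamma$ is the average of $\gamma$ over the signed permutations that fix $\sigma(\Delta)$. Its dual norm is therefore at most $1$. So $w$ is $1$-Lipschitz for $\norm\cdot$ on every ball disjoint from $\E$. Following the segment from $A$ to any $Y\in\E$ until it first meets $\E$, where $w=0$, we get $w(A)\le\norm{A-Y}$. Thus the norm agrees with $\Pi_p$.

We now show, for $k=\nu,\nu-1,\dots,1$, that the optimal pairs of rank $k$ are proximal and that the conclusion of Lemma~\ref{lem:lip} holds for $k$. Assume this for all larger indices. For every optimal pair,
\[
\sum_{i\le k}\sigma_i(\Delta)^p=f_p(A)-\sum_{i>k}\varsigma_i(A)^p,\qquad A=X+\Delta.
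\]
The right hand side is locally Lipschitz in $A$, and positive off $\E$. Since $\Delta^{[p-1]}=\sum_i\sigma_i^{p-1}\bar E_i$, its gradient is $p\sum_{i\le k}\sigma_i^{p-1}\bar E_i$ almost everywhere. So its $p$-th root satisfies \eqref{eq:crit} for the norm $(\sum_{i\le k}\sigma_i^p)^{1/p}$, which therefore agrees with $\Pi_p$. If $(X,\Delta)$ is optimal and $\rank\Delta=k$, then (S2) gives, for $Y\in\E$ near $X$,
\[
0\le\sum_{i\le k}\sigma_i(\Delta+X-Y)^p-\sum_{i\le k}\sigma_i(\Delta)^p=-p\scalar{\Delta^{[p-1]},Y-X}+O(|Y-X|^2).
\]
Hence the pair is proximal. Next, in a tie with $\sigma_k(\Delta^+)>\sigma_k(\Delta^-)$ we have $\rank\Delta^+\ge k$, so $(X^+,\Delta^+)$ is proximal. By Lemma~\ref{lem:patch}, the matrices with such a tie form a negligible set. Lemma~\ref{lem:lip} now applies, and the induction is complete.

Finally, for any symmetric gauge function $\Psi$, the function $w=\Psi(\varsigma_1,\dots,\varsigma_\nu)$ is Lipschitz. If $\gamma$ is a subgradient of $\Psi$ at $\sigma(\Delta)$, then $w-\sum_i\gamma_i\varsigma_i$ has a minimum at $X+\Delta$. Hence \eqref{eq:crit} holds almost everywhere.
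\end{proof}

\section{The UUM property for closed sets}\label{sec:main}

\subsection{Simultaneous ties in two norms}

If a patch consists of ties for two exponents $p$ and $q$, then \eqref{eq:range} forces $J_p$ and $J_q$ to be parallel. The last auxiliary result says that this can only happen for exceptional singular values.

\begin{lemma}\label{lem:alg}
Let $1<p<q<\infty$, and fix a type of length $\ell$. Let $\mathcal C\subseteq\R^\ell$ be the set of the vectors $(s_1,\dots,s_\ell)$ of the matrices $\Delta^+$ of this type for which there exist $\Delta^-\in\M$ and $\lambda\in\R$ with
\begin{equation}\label{eq:alg}
\begin{gathered}
\norm{\Delta^+}_p=\norm{\Delta^-}_p,\qquad\norm{\Delta^+}_q=\norm{\Delta^-}_q,\qquad\sigma(\Delta^+)\ne\sigma(\Delta^-),\\
(\Delta^+)^{[q-1]}-\lambda(\Delta^+)^{[p-1]}=(\Delta^-)^{[q-1]}-\lambda(\Delta^-)^{[p-1]}.
\end{gathered}
\end{equation}
Then $\mathcal C$ is invariant under positive scaling, and it is null.
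\end{lemma}
\begin{proof}
Multiplying $\Delta^\pm$ by $t>0$ and $\lambda$ by $t^{q-p}$ preserves \eqref{eq:alg}. If $\lambda\le0$, then $x^{q-1}-\lambda x^{p-1}$ is increasing on $[0,\infty)$, and the last equation would give $\Delta^+=\Delta^-$. So, up to a scale factor, we may assume $\lambda=1$. Then $g(\Delta^+)=g(\Delta^-)$, where
\[
g(x)=\sgn(x)\bigl(|x|^{q-1}-|x|^{p-1}\bigr).
\]

\emph{Step 1: The inverse branches of $g$.} The function $g$ has a single critical point $x_*$ in $(-1,0)$. It is a nondegenerate local maximum, with value $y_*>0$. For $0\le y\le y_*$, the solutions of $g(x)=y$ are
\[
x_1(y)\ge1,\qquad0\ge x_2(y)\ge x_*\ge x_3(y)\ge-1.
\]
They are continuous in $y$, and analytic on $(0,y_*)$. Put $\omega(x)=\frac{q-1}q|x|^q-\frac{p-1}p|x|^p$, so that $\omega'(x)=xg'(x)$ for $x\neq0$, and $\omega(1)\ne0$. For a nonzero $a\in\mathbb Z^3$ with $a_1+a_2+a_3=0$, define
\[
\Omega_a(y)=\sum_ia_i\,\omega(x_i(y)),\qquad\zeta_a(y)=\Omega_a'(y)=\sum_ia_ix_i(y).
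\]
Near $y_*$, the branch $x_1$ is analytic, while $x_{2,3}=x_*\pm c\sqrt{y_*-y}+O(y_*-y)$ with $c>0$. Therefore
\begin{equation}\label{eq:fold}
\zeta_a\text{ Lipschitz near }y_*\ \Rightarrow\ a=\alpha(2,-1,-1),\text{ and }\zeta_a\text{ has the sign of }\alpha\text{ everywhere}.
\end{equation}
In particular, $\zeta_a$ is never identically zero. At the other end, $g'(\pm1)=q-p$ gives
\begin{equation}\label{eq:zero}
\Omega_a(0)=-a_2\,\omega(1),\qquad\zeta_a(y)=a_1-a_3-a_2\,\rho(y)+O(y^2)\quad(y\to0),
\end{equation}
where $\rho(y)=y/(q-p)+|x_2(y)|$ is increasing and $\rho(0)=0$.

\emph{Step 2: Counting parameters.} The singular values of $g(\Delta^+)$ and $g(\Delta^-)$ coincide. Hence the nonzero signed measure $\mu=\sum_{i=1}^\nu(\delta_{\sigma_i(\Delta^+)}-\delta_{\sigma_i(\Delta^-)})$ gives mass zero to each level set $L_y=\{t\ge0:|g(t)|=y\}$. This set is a single point if $y>y_*$, and it consists of the numbers $|x_i(y)|$ otherwise. Thus
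\[
\mu=c_0(\delta_1-\delta_0)+c_*(\delta_{x_1(y_*)}-\delta_{|x_*|})+\sum_{k=1}^b\sum_{i=1}^3a^k_i\,\delta_{|x_i(y_k)|},
\]
with integers $c_0,c_*$, distinct $y_k\in(0,y_*)$, and vectors $a^k$ as in Step 1. Write $\Omega_k,\zeta_k$ for $\Omega_{a^k},\zeta_{a^k}$. By \eqref{eq:alg}, the even functions $\omega(x)$ and $xg(x)=|x|^q-|x|^p$ have integral zero against $\mu$, that is,
\begin{align}
\sum_k\Omega_k(y_k)+c_0\,\omega(1)+c_*\bigl(\omega(x_1(y_*))-\omega(x_*)\bigr)&=0,\label{eq:one}\\
\sum_ky_k\zeta_k(y_k)+c_*y_*\bigl(x_1(y_*)-x_*\bigr)&=0.\label{eq:two}
\end{align}
If $b=0$, these equations give $c_*=c_0=0$ and so $\mu=0$. Hence $b\ge1$.

Each $L_{y_k}$ contains at least one of the singular values $s_j$ of $\Delta^+$. Call $s_j$ \emph{free} if it lies in none of $L_0,L_{y_*},L_{y_1},\dots,L_{y_b}$; the number $d$ of free values is at most $\ell-b$. There are finitely many choices for $b,c_0,c_*,a^k$ and for the level set and branch of each $s_j$ that is not free, so we may fix them. Let $Z$ be the set of solutions of \eqref{eq:one}--\eqref{eq:two} in $(0,y_*)^b$ with distinct entries. Taking the free values and the scale factor as further parameters, the corresponding part of $\mathcal C$ is the image of a subset of $Z\times\R^{d+1}$ under a smooth map.

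The left hand side of \eqref{eq:one} is analytic and nonconstant, so $Z$ is null in $\R^b$. This settles the case $d<\ell-b$. If $d=\ell-b$, then each $L_{y_k}$ contains exactly one $s_j$, while $L_0$ and $L_{y_*}$ contain none. Consequently,
\begin{equation}\label{eq:signs}
c_*=0,\qquad c_0\le0,\qquad\text{each }a^k\text{ has exactly one positive entry},
\end{equation}
and it suffices to prove that $\mathcal H^{b-1}(Z)=0$ under these conditions.

\emph{Step 3: The case $b=1$.} Let $y_1\in Z$. By \eqref{eq:signs}, the equation $\zeta_1(y_1)=0$ expresses one of the three distinct numbers $x_i(y_1)$ as a convex combination of the others. Strict convexity gives $\sum_ia_i^1|x_i(y_1)|^p<0$. As $c_0\le0$, we get $\int t^p\,d\mu<0$. But \eqref{eq:one}--\eqref{eq:two} imply $\int t^p\,d\mu=0$, so $Z$ is empty.

\emph{Step 4: The case $b\ge2$.} Suppose that $\mathcal H^{b-1}(Z)>0$. Each $\zeta_k$ has countably many zeros and, for fixed $y_k$, equation \eqref{eq:one} confines the other $b-1$ variables to a null set. We may thus restrict to the open set where the $y_k$ are distinct and all $\zeta_k(y_k)\ne0$. There, \eqref{eq:one} defines an analytic hypersurface. Since \eqref{eq:two} holds on a subset of positive measure, it holds identically on some connected component $\Sigma$ of this hypersurface.

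Let $b\ge3$. The gradients of \eqref{eq:one} and \eqref{eq:two} are parallel on $\Sigma$, so $y_k\zeta_k'(y_k)/\zeta_k(y_k)$ does not depend on $k$ there. Locally, any two coordinates vary independently on $\Sigma$, so these ratios are constant. By analyticity, each $\zeta_k$ is a multiple of a power of $y$ on $(0,y_*)$. Then \eqref{eq:fold} and \eqref{eq:signs} make every $\zeta_k$ positive, which contradicts \eqref{eq:two}.

Let $b=2$. Equation \eqref{eq:two} says that the position vector $(y_1,y_2)$ is tangent to the curve $\Sigma$. So $\Sigma$ contains a segment of a line $y_2=\kappa y_1$, where $0<\kappa<1$ up to exchanging the indices. By analyticity,
\[
\Omega_1(y)+\Omega_2(\kappa y)+c_0\,\omega(1)=0,\qquad\zeta_1(y)+\kappa\zeta_2(\kappa y)=0\qquad(0<y<y_*).
\]
The second identity shows that $\zeta_1$ is Lipschitz near $y_*$. Thus $a^1=\alpha(2,-1,-1)$ with $\alpha>0$, by \eqref{eq:fold} and \eqref{eq:signs}. Let $\beta$ be the second entry of $a^2$. Letting $y\to0$ in the first identity gives $\beta=\alpha+c_0\le\alpha$. Now insert \eqref{eq:zero} into the second identity. The constant terms must cancel, and we are left with
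\[
O(y^2)=\alpha\rho(y)-\kappa\beta\rho(\kappa y)\ge\alpha(1-\kappa)\rho(y)\ge\frac{\alpha(1-\kappa)}{q-p}\,y.
\]
This is false for small $y$.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
Let $\E\subseteq\M$ be nonempty and closed, and fix any exponents $1<p<q<\infty$ and $2\le r<\infty$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\E$ has the weak UUM property.
\item $\Pi_p(A)\cap\Pi_q(A)\ne\varnothing$ for every $A\in\M$.
\item $\Pi_r(A)\cap\Pi_\infty(A)\ne\varnothing$ for every $A\in\M$.
\item Every proximal normal cone of $\E$ is closed under $G\mapsto GG^*G$, and $\norm{A-X^+}_4=\norm{A-X^-}_4$ whenever $\Pi_2(A)$ consists of exactly two points $X^+,X^-$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Then (ii) and (iii) are clear. By Lemma~\ref{lem:basic}, the norm $\norm\cdot_4$ agrees with $\Pi_2$, which gives the second half of (iv). If $G\in\Nc_X$, then some pair $(X,tG)$ with $t>0$ is $2$-optimal, and hence $4$-optimal. Lemma~\ref{lem:slide} gives $G^{[3]}\in\Nc_X$.

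\emph{(ii) implies (i).} Lemma~\ref{lem:basic} gives $\Pi_p=\Pi_q$, and Proposition~\ref{prop:local} gives $(L_p)$. By Proposition~\ref{prop:global}, it is enough to show that there is no patch. Suppose that there is one, indexed by $S$. Its ties are also ties for the exponent $q$, so \eqref{eq:flat} shows that $J_q$ is orthogonal to $\range DA$ almost everywhere. By \eqref{eq:range}, $J_q$ is a multiple of $J_p$. Hence \eqref{eq:alg} holds for almost every $z\in S$.

Let $s^+(z)\in\R^\ell$ be the vector of the distinct positive singular values of $\Delta^+(z)$. By Lemma~\ref{lem:alg}, the map $(z,t)\mapsto ts^+(z)$ sends almost all of $S\times(1,2)$ into the null set $\mathcal C$. We may take $S$ bounded, so that this map is Lipschitz. By Lemma~\ref{lem:deriv}, its derivative is almost everywhere
\[
(v,\dot t)\mapsto\Bigl(\tfrac1{m_j^+}\scalar{E_j^+,\ t\,DA\,v+\dot t\,\Delta^+}\Bigr)_{j=1}^\ell.
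\]
We have $\range DA+\R\Delta^+=\M$, because $\scalar{J_p,\Delta^+}>0$. As the $E_j^+$ are linearly independent, the derivative is surjective. By (G3), the set $S\times(1,2)$ is null, a contradiction.

\emph{(iv) implies (i).} Take $p=2$ and $q=4$. Proposition~\ref{prop:local} gives $(L_2)$. On a patch both $X^\pm$ are Lipschitz, and $\sum_jm_j^+(s_j^+)^4=\sum_jm_j^-(s_j^-)^4$ by assumption. Differentiating with Lemma~\ref{lem:deriv} shows that $J_4$ is orthogonal to $\range DA$ almost everywhere. So \eqref{eq:alg} holds almost everywhere, and we conclude as before.

\emph{(iii) implies (i).} We apply Section~\ref{sec:sv} with exponent $r$. The spectral norm agrees with $\Pi_r$, so $(L_r)$ holds. Suppose that there is a patch; both $X^\pm$ are Lipschitz because $r\ge2$. Set $s_l^\pm=0$ if $\Delta^\pm$ has fewer than $l$ distinct positive singular values. We prove by induction on $l\ge1$ that
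\begin{equation}\label{eq:ind}
s_l^+=s_l^->0\quad\text{and}\quad E_l^+=E_l^-\qquad\text{almost everywhere on }S,
\end{equation}
which is absurd for $l>\nu$.

Assume \eqref{eq:ind} for the smaller indices, and consider a point where those equalities hold. Suppose that $\tau:=s_l^-<s_l^+$, and let $T=\sum_{j<l}(s_j^--\tau)E_j^-$. Lemma~\ref{lem:trunc} gives $X^-\in\Pi_r(A-T)$. Subtracting $T$ changes the same singular values of $\Delta^+$ and $\Delta^-$ in the same way. Hence $\norm{\Delta^+-T}_r=\norm{\Delta^--T}_r$, and $X^+\in\Pi_r(A-T)$ as well. But $\norm{\Delta^+-T}_\infty=s_l^+>\tau\ge\norm{\Delta^--T}_\infty$, although the spectral norm agrees with $\Pi_r$. By symmetry, $s_l^+=s_l^-$. This value is positive, because $\Delta^+\ne\Delta^-$.

Differentiating $s_l^+=s_l^-$ and using \eqref{eq:range}, we find that $E_l^+/m_l^+-E_l^-/m_l^-$ is a multiple of $J_r=G^+-G^-$ almost everywhere. Where this multiple is not zero, there is $\eta\ne0$ with
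\begin{equation}\label{eq:shift}
G^+-\frac\eta{m_l^+}E_l^+=G^--\frac\eta{m_l^-}E_l^-.
\end{equation}
Put $\gamma=(s_l^\pm)^{r-1}$. Apply $\norm\cdot_{r'}^{r'}$ to \eqref{eq:shift}. Since $\norm{G^+}_{r'}=\norm{G^-}_{r'}$, the expression $k(|\gamma-\eta/k|^{r'}-\gamma^{r'})$ takes the same value at $k=m_l^+$ and at $k=m_l^-$. Up to the factor $-\eta$, this is a difference quotient of a strictly convex function, so $m_l^+=m_l^-$. The singular values of the two sides of \eqref{eq:shift} then arise from those of $G^+$ and $G^-$ by the same replacement. Hence $\sigma(G^+)=\sigma(G^-)$, which is excluded on a patch. Therefore $E_l^+/m_l^+=E_l^-/m_l^-$ almost everywhere. Comparing ranks gives $E_l^+=E_l^-$, and \eqref{eq:ind} follows.
\end{proof}

\subsection{Consequences and examples}

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}
\item A nonempty closed convex set has the strong UUM property if and only if all its normal cones satisfy \eqref{eq:cube}.
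\item A nonempty closed embedded $C^2$ submanifold of $\M$ has the weak UUM property if and only if all its normal spaces satisfy \eqref{eq:cube} and every matrix with exactly two Frobenius projections is equidistant from them in $\norm\cdot_4$.
\end{enumerate}
\end{corollary}
\begin{proof}
In these two cases $\Nc_X$ is the usual normal cone and the normal space, respectively. For a convex set the Frobenius projection is unique. So the second half of (iv) is vacuous, and a universal minimizer is unique too.
\end{proof}

\begin{example}
Let $\E$ be the set of matrices of rank at most $k$, where $1\le k<\nu$. The Frobenius projections are the truncated SVDs, so a matrix has either one of them or infinitely many. The cone $\Nc_X$ is $\{G:X^*G=0,\ GX^*=0\}$ if $\rank X=k$, and $\{0\}$ otherwise. Both satisfy \eqref{eq:cube}. Thus Theorem~\ref{thm:main} derives Mirsky's low-rank approximation theorem from its Frobenius case.
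\end{example}

\begin{example}
The second half of (iv) cannot be omitted. Adapting an example in \citet[Section~3.2]{NP}, let $\E=\{\diag(4,0),\diag(3,3)\}$. Both proximal normal cones are the whole space. Yet the first matrix is the nearer one to $0$ in the Frobenius norm, and the second is the nearer one in the spectral norm.
\end{example}

The next example, modelled on the body-centred cubic lattice, shows that Theorem~\ref{thm:main} fails for $(p,q)=(1,2)$.

\begin{example}\label{ex:nuclear}
Let $\nu\ge3$ and $\E=\E_0\cup\E_1$, where $\E_0$ (resp.\ $\E_1$) consists of the matrices whose singular values are all even (resp.\ all odd) integers. Given $A$, let $t_i\in[0,1]$ be the distance from $\sigma_i(A)$ to the even integers. In the norm $\Psi\circ\sigma$, the distances from $A$ to $\E_0$ and $\E_1$ are $\Psi(t)$ and $\Psi(\mathbf 1-t)$. Indeed, these are lower bounds by the inequality $\norm{A-X}\ge\Psi(\sigma(A)-\sigma(X))$ of \citet{Mirsky}, and rounding the singular values in an SVD of $A$ attains them for all $\Psi$ at once. Now
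\[
\sum_it_i^2-\sum_i(1-t_i)^2=2\sum_it_i-\nu=\sum_it_i-\sum_i(1-t_i),
\]
so $\Pi_1(A)\cap\Pi_2(A)\ne\varnothing$ for every $A$. However, if $\sigma(A)=(0.9,0.2,\dots,0.2)$, this difference is negative, and all the Frobenius projections lie in $\E_0$. The spectral distances to $\E_0$ and $\E_1$ are $0.9$ and $0.8$. Hence $\E$ does not have the weak UUM property.
\end{example}

\begin{remark}
Theorem~\ref{thm:main} contains a statement about vectors. For a nonempty closed $S\subseteq\R^n$, let $\E$ be the set of real $n\times n$ matrices whose diagonal lies in $S$. Deleting the off-diagonal entries does not increase a unitarily invariant norm. So the distance from $A$ to $\E$ in $\Psi\circ\sigma$ is the $\Psi$-distance from the diagonal of $A$ to $S$. Consequently, if $1<p<q<\infty$ and every vector has a common nearest point in $S$ for $\ell_p$ and $\ell_q$, then every vector has a common nearest point for all symmetric gauge functions.
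\end{remark}

\section{Conclusions}\label{sec:conc}

Whether a matrix nearness problem has unitarily universal minimizers is decided by any two distinct Schatten norms with exponents in $(1,\infty)$, whatever the closed target set. The cubic condition of Noferini and Poloni remains the right local criterion, and only the matrices with exactly two Frobenius projections call for a further, global check.

Some pairs involving the endpoints of the Schatten scale are not settled here. We have shown that $(p,\infty)$ suffices for $2\le p<\infty$, and that $(1,2)$ does not when $\nu\ge3$. We do not know the answer for $(p,\infty)$ with $1\le p<2$, or for $(1,q)$ with $1<q<\infty$ and $q\ne2$.

\end{document}
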